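\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\reg}{\mathsf{Regret}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Universal priors: an elementary proof\\ via the empirical distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cannella, Teh, Han and Polyanskiy \cite{CTHP26} showed that, in the Poisson empirical Bayes problem, the Bayes estimator for a random prior with uniform atoms and uniform weights has regret $O(\frac{\log^3 n}{n(\log\log n)^2})$ against every test prior on $[0,A]$. We give a short, self-contained proof. Instead of showing that the posterior contracts around the truth, we compare both with the \emph{empirical distribution} of the data, and obtain a deterministic bound on the loss. Tests, metric entropy, concentration inequalities and the leave-one-out representation are not needed. What remains is Jensen's inequality, Carath\'eodory's theorem and the variance of a binomial. The same deterministic bound also yields their regret theorems for thick priors and for length generalization.
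\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In the Poisson empirical Bayes (EB) problem, means $\theta_1,\dots,\theta_n$ are sampled independently from an unknown $G_0\in\calP([0,A])$, and must be estimated from independent counts $X_i\sim\Poi(\theta_i)$. For a prior $G$, write $f_G(x)=\int\Poi(x;\theta)G(\rmd\theta)$ for the marginal pmf on $\bN=\{0,1,\dots\}$, and $\theta_G(x)=\bE_G[\theta\mid X=x]\in[0,A]$ for the Bayes rule, with $\theta_G(x)=0$ when $f_G(x)=0$. An estimator $\widehat\theta^n$ is judged by its \emph{regret}, the amount by which its mean squared error exceeds that of the rule $\theta_{G_0}$. By orthogonality,
\begin{align}\label{eq:regret}
\reg(\widehat\theta^n;G_0)=\bE_{G_0}\Big[\frac1n\sum_{i=1}^n\big(\widehat\theta_i(X^n)-\theta_{G_0}(X_i)\big)^2\Big].
\end{align}

A \emph{prior-on-prior} (PoP) is a distribution $\Pi$ on $\calP([0,A])$. Its \emph{hierarchical Bayes estimator} is $\theta^n_\Pi(X^n)=\bE_\Pi[\theta^n\mid X^n]$, computed as if the prior had been drawn from $\Pi$. This is the estimator that a transformer is asked to learn when it is pretrained on data simulated from $\Pi$, as in \cite{TJP25}. Cannella, Teh, Han and Polyanskiy \cite{CTHP26} proved that one very simple PoP is \emph{universal}: its regret is nearly minimax over all $G_0$. Their proof goes through the general theory of posterior contraction, which leads to the question addressed here:
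\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering Can universality be read off directly from Bayes' formula, one sample at a time?}}
\end{center}
We show that it can, and so obtain an elementary proof of their main theorem. Throughout, $\ell_n=\frac{\log n}{\log\log n}$, so that $\ell_n\ge e$ for all $n\ge3$.

\begin{thm}[{\cite[Theorem 1.1]{CTHP26}}]\label{thm:main}
Fix $A>0$ and $c_0>2$. For $n\ge3$ and $k=\lceil c_0\ell_n\rceil$, let $\Pi$ be the law of $\sum_{j=1}^kw_j\delta_{\lambda_j}$, where $\lambda_1,\dots,\lambda_k\sim\mathrm{Unif}([0,A])$ and $w\sim\mathsf{Dir}(1,\dots,1)$ are independent. There is a constant $C=C(A,c_0)$ such that
\[
\sup_{G_0\in\calP([0,A])}\reg(\theta^n_\Pi;G_0)\le C\frac{\log^3n}{n(\log\log n)^2}.
\]
\end{thm}

Two comments are in order. First, the estimator, the class of test priors and the rate are those of \cite{CTHP26}. Their requirement that $c_0$ be large enough becomes the explicit condition $c_0>2$.

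Second, the proof rests on viewing the posterior as a \emph{soft minimum-distance estimator}. It weights $G$ by $\exp(-n\KL(\mu_n\|f_G))$, where $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ is the empirical distribution.\footnote{For pmfs $p,q$, we use $\KL(p\|q)=\sum p\log\frac pq$, $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, $\TV(p,q)=\frac12\sum|p-q|$ and $\chi^2(p\|q)=\sum\frac{p^2}{q}-1$. Recall that $H^2\le\KL$ and $H^2\le2\TV$.} A draw from the posterior therefore fits $\mu_n$ almost as well as $G_0$ does. Moreover, two priors that both fit $\mu_n$ have Bayes rules that are close in $L^2(\mu_n)$, and this is exactly the norm that appears in \eqref{eq:regret}. Both statements are deterministic, so it does not matter that the posterior depends on the data.

\subsection{Thick PoPs and length generalization}

The argument applies equally to general PoPs and to test sequences of a different length. For a finitely supported pmf $\mu$ on $\bN$, set
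\begin{align}\label{eq:gibbs}
\Pi_\mu(\rmd G)=\frac{e^{-n\KL(\mu\|f_G)}\,\Pi(\rmd G)}{Z(\mu)},\qquad
T(x,\mu)=\bE_{G\sim\Pi_\mu}[\theta_G(x)],
\end{align}
where $Z(\mu)$ is the normalizing constant. If $Z(\mu)=0$, we put $\Pi_\mu=\Pi$. Since
$\prod_if_G(X_i)=e^{-n\KL(\mu_n\|f_G)}\prod_i\mu_n(X_i)$,
the posterior of $G$ given $X^n$ is $\Pi_{\mu_n}$. Since also $\bE_\Pi[\theta_i\mid G,X^n]=\theta_G(X_i)$, the tower property gives
\begin{align}\label{eq:tower}
\theta^n_\Pi(X^n)=\big(T(X_1,\mu_n),\dots,T(X_n,\mu_n)\big).
\end{align}
In the length generalization model of \cite{CTHP26}, a network trained at length $n$ and run at length $m$ outputs $\theta_\Pi^{n,m}(X^m)=(T(X_i,\mu_m))_{i\le m}$. In particular, $\theta_\Pi^{n,n}=\theta_\Pi^n$. Their condition on the PoP is as follows.

\begin{definition}[Thick PoP \cite{CTHP26}]\label{def:thick}
A PoP $\Pi$ is \emph{thick} with rate $E(\delta,r)$ if each $G_0\in\calP([0,A])$ admits a Poisson mixture $q$ with $\TV(f_{G_0},q)\le\delta$ and $\Pi(\{G:\chi^2(q\|f_G)\le r^2\})\ge e^{-E(\delta,r)}$.
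\end{definition}

\begin{thm}\label{thm:general}
There is a constant $C=C(A)$ such that, if $\Pi$ is thick with rate $E$, then for all $n\ge1$, $m\ge3$ and $r>0$,
\[
\sup_{G_0\in\calP([0,A])}\reg(\theta^{n,m}_\Pi;G_0)\le C\ell_m\Big(\frac{\ell_m}{m}+r^2+\frac{E(m^{-2},r)}{n}\Big).
\]
\end{thm}

When $E(m^{-2},r)\le nr^2$, the case $m=n$ is \cite[Theorem 1.2]{CTHP26}, and the case $m\ge n$ is the regret bound of \cite[Theorem 1.3]{CTHP26}. Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general} and is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Related work}

\paragraph{Hierarchical Bayes estimators.}
The proof in \cite{CTHP26} writes each coordinate of $\theta_\Pi^n$ as a leave-one-out plug-in rule, bounds its regret by a Hellinger distance, and controls that distance with the testing method of \cite{GGV00}. Ignatiadis and Kankanala \cite{IK26} use posterior contraction for Gaussian compound decisions. Favaro and Fortini \cite{FF26} obtain the rate of Theorem~\ref{thm:main} for a Dirichlet process on an interval bounded away from zero. Their proof again establishes contraction, using moment matching and bracketing entropy. We know of no earlier proof of Theorem~\ref{thm:main} that avoids this route.

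\paragraph{Minimum-distance estimators.}
The work closest to ours in method is that of Jana, Polyanskiy and Wu \cite{JPW25}, who analyze exact and approximate minimizers of a distance to $\mu_n$. We take from them the idea of passing through $\mu_n$. Our Lemma~\ref{lmm:empirical} is the computation in the proof of their Theorem~2, and our Lemma~\ref{lmm:rules} is an in-sample counterpart of their regret--Hellinger inequality \cite[Lemma 4]{JPW25}. In-sample error is also the starting point of \cite{BHMS26}, which studies minimizers of an unbiased risk estimate through localized empirical processes.

\paragraph{Exponential weights.}
Bounding a posterior average by a log-partition function, as in Lemma~\ref{lmm:key}, is a standard step in PAC-Bayesian analysis \cite{Zha06}. It is known to give contraction without tests for posteriors tempered by a power $\alpha<1$, with constants that diverge as $\alpha\to1$ \cite{Zha06,BPY19}. Centering at $\mu_n$ lets us work at $\alpha=1$. The proof of Lemma~\ref{lmm:mass} combines the classical use of Carath\'eodory's theorem for mixture likelihoods \cite{Lin83} with the shrinking argument that Blum and Kalai \cite{BK99} gave for universal portfolios. Here we shrink the atoms together with the weights.

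\section{Analysis via the empirical distribution}\label{sec:analysis}

\subsection{Preliminaries}

We use three lemmas, each proved in a few lines in Appendix~\ref{app:lemmas}. The first says that priors which fit the same pmf $\mu$ have nearly the same Bayes rule under $\mu$. The pmf $\mu$ need not be a Poisson mixture.

\begin{lmm}\label{lmm:rules}
For every pmf $\mu$ supported on $\{0,\dots,K-1\}$ and all $G,G_0\in\calP([0,A])$,
\[
\sum_x\mu(x)\big(\theta_G(x)-\theta_{G_0}(x)\big)^2\le16A(A+K)\big(H^2(\mu,f_G)+H^2(\mu,f_{G_0})\big).
\]
\end{lmm}

The second says that the uniform PoP has a fair chance of nearly dominating any given Poisson mixture at small counts.

\begin{lmm}\label{lmm:mass}
For the PoP of Theorem~\ref{thm:main} and every $G_0\in\calP([0,A])$,
\[
\Pi\Big(\Big\{G:\ f_G(x)\ge e^{-(A+2k)/n}f_{G_0}(x)\ \text{ for all }x<k-1\Big\}\Big)\ge n^{-2k}.
\]
\end{lmm}

The third contains all that we need to know about the randomness of the sample.

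\begin{lmm}\label{lmm:empirical}
Let $X_1,\dots,X_n$ be i.i.d.\ from a pmf $p$ on $\bN$. For an integer $K\ge1$, let $\calE=\{\max_iX_i<K\}$ and $\tau=\sum_{x\ge K}p(x)$. Then
\[
\bP(\calE^c)\le n\tau,\qquad\bE\big[\KL(\mu_n\|p)\ind_\calE\big]\le\frac Kn+\tau.
\]
If $p=f_G$ with $G\in\calP([0,A])$, then $\tau\le A^K/K!$.
\end{lmm}

\subsection{A deterministic bound on the loss}

Fix $G_0\in\calP([0,A])$ and any PoP $\Pi$, and define
\[
L(\mu)=\sum_x\mu(x)\big(T(x,\mu)-\theta_{G_0}(x)\big)^2,\qquad
D(\mu)=-\frac1n\log\int e^{-n\KL(\mu\|f_G)}\,\Pi(\rmd G).
\]
We have $0\le L\le A^2$, and $\reg(\theta_\Pi^n;G_0)=\bE_{G_0}[L(\mu_n)]$ by \eqref{eq:regret} and \eqref{eq:tower}. The quantity $D(\mu)=-\frac1n\log Z(\mu)$ is a soft version of the minimum distance $\min_G\KL(\mu\|f_G)$.

\begin{lmm}\label{lmm:key}
For every pmf $\mu$ supported on $\{0,\dots,K-1\}$,
\[
L(\mu)\le16A(A+K)\big(D(\mu)+H^2(\mu,f_{G_0})\big).
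\]
\end{lmm}

\begin{proof}
We may assume $Z(\mu)>0$, since otherwise $D(\mu)=\infty$. By convexity of the square and Lemma~\ref{lmm:rules}, the claim holds with $\bE_{G\sim\Pi_\mu}[H^2(\mu,f_G)]$ in place of $D(\mu)$. By $H^2\le\KL$, Jensen's inequality and \eqref{eq:gibbs},
\[
\bE_{G\sim\Pi_\mu}\big[H^2(\mu,f_G)\big]
\le\frac1n\log\bE_{G\sim\Pi_\mu}\big[e^{n\KL(\mu\|f_G)}\big]
\le\frac1n\log\frac1{Z(\mu)}=D(\mu).\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $K=k-1$, and take $\calE$ and $\tau$ from Lemma~\ref{lmm:empirical} with $p=f_{G_0}$. On $\calE$, every $G$ in the set of Lemma~\ref{lmm:mass} satisfies $\KL(\mu_n\|f_G)\le\KL(\mu_n\|f_{G_0})+\frac{A+2k}n$. Restricting the integral in $D$ to that set gives
\begin{align}\label{eq:D}
D(\mu_n)\le\KL(\mu_n\|f_{G_0})+\frac{A+2k+2k\log n}{n}\qquad\text{on }\calE.
\end{align}
Use Lemma~\ref{lmm:key} and $H^2\le\KL$ on $\calE$, and $L\le A^2$ on $\calE^c$. Taking expectations with Lemma~\ref{lmm:empirical} yields
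\begin{align}\label{eq:explicit}
\reg(\theta^n_\Pi;G_0)\le16A(A+k)\Big(\frac{A+4k+2k\log n}{n}+2\tau\Big)+A^2n\tau.
\end{align}
Since $K=(c_0+o(1))\ell_n$, we have $\log K!=(c_0+o(1))\log n$ and $A^K=n^{o(1)}$. As $c_0>2$, it follows that
\begin{align}\label{eq:tail}
\tau\le\frac{A^K}{K!}=n^{-c_0+o(1)}\le\frac{C(A,c_0)}{n^2}\qquad\text{for all }n\ge3.
\end{align}
Hence the right side of \eqref{eq:explicit} is $O_{A,c_0}(\frac{k^2\log n}n)=O_{A,c_0}(\frac{\ell_n^2\log n}n)$, uniformly in $G_0$. \qed

\section{Discussions}

\subsection{Comparison with the original proof}

The table below matches the steps of \cite{CTHP26} with their counterparts here.

\begin{center}
\begin{tabular}{p{0.5\linewidth}p{0.42\linewidth}}
\toprule
Step in \cite{CTHP26} & Step in this paper\\
\midrule
Leave-one-out representation & Not needed\\[3pt]
Regret--Hellinger inequality, quoted from \cite{JPW25} & Square root of Robbins' formula (Lemma~\ref{lmm:rules})\\[3pt]
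Local entropy bound and Le Cam--Birg\'e tests & Binomial variance (Lemma~\ref{lmm:empirical})\\[3pt]
Tail bounds for the numerator and denominator of the posterior, then integration of tails & Jensen's inequality (Lemma~\ref{lmm:key})\\[3pt]
Moment matching in $\TV$, moving atoms and weights away from zero, and a $\chi^2$ perturbation bound & Exact matching of $k-1$ probabilities and one homothety (Lemma~\ref{lmm:mass})\\
\bottomrule
\end{tabular}
\end{center}

The saving in the last row arises because \eqref{eq:D} needs only a lower bound on $f_G$, and only at the observed counts. Atoms at the origin and vanishing weights then need no special care.

\subsection{Limits of the argument}

Like the original proof, ours leaves a factor of $\log n$ above the minimax regret $\Theta(\ell_n^2/n)$ of \cite{PW21}. This factor enters only through the prior mass $n^{-2k}$ in \eqref{eq:D}. The argument also relies on the data being discrete, since $\KL(\mu_n\|f_G)$ is infinite when $f_G$ is a Lebesgue density. It therefore does not cover the Gaussian extension in \cite{CTHP26}.

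\appendix

\section{Deferred proofs in Section~\ref{sec:intro}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $G_0$ and write $E=E(m^{-2},r)$, which we may assume finite. Take $q$ from Definition~\ref{def:thick} with $\delta=m^{-2}$, and let $U=\{G:\chi^2(q\|f_G)\le r^2\}$. Let $K=\lceil3\ell_m\rceil$, and take $\calE$ and $\tau$ from Lemma~\ref{lmm:empirical} for $m$ draws from $q$. As in \eqref{eq:tail}, we have $\tau\le A^K/K!+m^{-2}=O_A(m^{-2})$.

Following \cite{CTHP26}, we first change the sampling distribution to $q$, using $\TV(f_{G_0}^{\otimes m},q^{\otimes m})\le\frac1m$. Since $0\le L\le A^2$, Lemma~\ref{lmm:key} gives
\begin{align}\label{eq:swap}
\reg(\theta_\Pi^{n,m};G_0)&=\bE_{G_0}[L(\mu_m)]\nonumber\\
&\le16A(A+K)\,\bE_q\Big[\big(D(\mu_m)+H^2(\mu_m,f_{G_0})\big)\ind_\calE\Big]+A^2\Big(m\tau+\frac1m\Big).
\end{align}
By the triangle inequality for $H$,
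\[
H^2(\mu_m,f_{G_0})\le2H^2(\mu_m,q)+2H^2(q,f_{G_0})\le2\KL(\mu_m\|q)+4m^{-2}.
\]
For $G\in U$, let $\Lambda_G=\prod_{i=1}^m\frac{q(X_i)}{f_G(X_i)}$, so that $\KL(\mu_m\|f_G)=\KL(\mu_m\|q)+\frac1m\log\Lambda_G$ almost surely under $q$. Restricting the integral in $D$ to $U$ and applying Jensen's inequality, we get
\begin{align*}
D(\mu_m)&\le\frac En+\bE_{G\sim\Pi(\cdot\mid U)}\big[\KL(\mu_m\|f_G)\big]\\
&\le\frac En+\KL(\mu_m\|q)+\frac1m\bE_{G\sim\Pi(\cdot\mid U)}\big[\log(1+\Lambda_G)\big].
\end{align*}
Each $G\in U$ satisfies $\bE_q[\Lambda_G]=(1+\chi^2(q\|f_G))^m\le e^{mr^2}$, and hence $\bE_q[\log(1+\Lambda_G)]\le1+mr^2$ by concavity. By Tonelli's theorem and Lemma~\ref{lmm:empirical}, the expectation on the right side of \eqref{eq:swap} is at most
\[
3\Big(\frac Km+\tau\Big)+\frac4{m^2}+\frac1m+r^2+\frac En.
\]
Substituting $K=O(\ell_m)$ and $\tau=O_A(m^{-2})$ proves the theorem. \qed

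\section{Deferred proofs in Section~\ref{sec:analysis}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lmm:rules}}

Integrating $\theta\,\Poi(x;\theta)=(x+1)\Poi(x+1;\theta)$ against $G$ gives Robbins' formula $\theta_G(x)f_G(x)=(x+1)f_G(x+1)$. Let $d=\sqrt\mu-\sqrt{f_G}$. The square root of Robbins' formula shows that
\[
R_G(x):=\sqrt{\theta_G(x)\mu(x)}-\sqrt{(x+1)\mu(x+1)}=\sqrt{\theta_G(x)}\,d(x)-\sqrt{x+1}\,d(x+1).
\]
From the second expression, $\sum_{x<K}R_G(x)^2\le2(A+K)H^2(\mu,f_G)$, and likewise for $G_0$. From the first expression,
\begin{align*}
\mu(x)\big(\theta_G(x)-\theta_{G_0}(x)\big)^2
&=\Big(\sqrt{\theta_G(x)}+\sqrt{\theta_{G_0}(x)}\Big)^2\big(R_G(x)-R_{G_0}(x)\big)^2\\
&\le8A\big(R_G(x)^2+R_{G_0}(x)^2\big).
\end{align*}
Summing over $x<K$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lmm:mass}}

Under $\Pi$, the pair $(w,\lambda)$ is uniform on $S=\Delta\times[0,A]^k$, where $\Delta$ is the probability simplex in $\bR^k$. The set $S$ is convex and has dimension $2k-1$.

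The vector $(f_{G_0}(x))_{x<k-1}\in\bR^{k-1}$ is an average of points of the compact curve $\{(\Poi(x;t))_{x<k-1}:t\in[0,A]\}$, so it lies in the convex hull of that curve. By Carath\'eodory's theorem, it is a convex combination of $k$ points of the curve. Thus some $(w^*,\lambda^*)\in S$ satisfies
\[
f_{G_0}(x)=\sum_{j=1}^kw_j^*\,\Poi(x;\lambda_j^*)\qquad\text{for all }x<k-1.
\]

Shrink $S$ towards this point by setting $S'=(1-\frac1n)(w^*,\lambda^*)+\frac1nS$. By convexity $S'\subseteq S$, so $S'$ has probability exactly $n^{-(2k-1)}$. Every $(w,\lambda)\in S'$ satisfies $w_j\ge(1-\frac1n)w_j^*$ and $(1-\frac1n)\lambda_j^*\le\lambda_j\le\lambda_j^*+\frac An$. Since $\Poi(x;t)=e^{-t}t^x/x!$, it follows that
\[
w_j\,\Poi(x;\lambda_j)\ge\Big(1-\frac1n\Big)^{x+1}e^{-A/n}\,w_j^*\,\Poi(x;\lambda_j^*).
\]
For $x<k-1$, sum over $j$ and use $1-\frac1n\ge e^{-2/n}$. This gives $f_G(x)\ge e^{-(A+2k)/n}f_{G_0}(x)$ for $G=\sum_jw_j\delta_{\lambda_j}$. \qed

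\subsection{Proof of Lemma~\ref{lmm:empirical}}

The bound on $\bP(\calE^c)$ is a union bound. In the next display, sums run over those $x<K$ with $p(x)>0$. Almost surely on $\calE$, these points carry all the mass of $\mu_n$, so $\log t\le t-1$ gives
\[
\KL(\mu_n\|p)\le\sum_x\frac{\mu_n(x)^2}{p(x)}-1=\sum_x\frac{(\mu_n(x)-p(x))^2}{p(x)}+\tau.
\]
Since $n\mu_n(x)$ is binomial, each term of the last sum has expectation $\frac{1-p(x)}n\le\frac1n$. The terms are nonnegative and there are at most $K$ of them, which proves the second bound. Finally, $x!\ge K!\,(x-K)!$ for $x\ge K$, so $\sum_{x\ge K}\Poi(x;\theta)\le\theta^K/K!\le A^K/K!$ for every $\theta\in[0,A]$. Integrating against $G$ completes the proof. \qed

\end{document}
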